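# Heterogeneous Multi-Agent Linear Contextual Bandits with Unknown Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face similar bandit problems can gain by pooling their data, but they are rarely told how similar the problems are. We study $M$ agents that play $d$-dimensional linear contextual bandits for $T$ rounds, with parameters at pairwise distance at most $\varepsilon$. Do, Nguyen-Tang and Arora obtained group regret $\tilde O(d\sqrt{MT}+\min\{\varepsilon dMT,dM\sqrt T\})$ for known $\varepsilon$ and left the case of unknown $\varepsilon$ open. We settle that case up to logarithmic factors. For arbitrary decision sets fixed in advance, one algorithm that is not given $\varepsilon$ attains the minimax rate $\tilde O(d\sqrt{MT}+\min\{\varepsilon MT,dM\sqrt T\})$ at every $\varepsilon$. For decision sets that react to past play, this is impossible. When $d\ge3$, the optimal regret profiles are then $B+\min\{\varepsilon MT,d^2M^2T/B\}$ with $B\ge d\sqrt{MT}$, and at long horizons the price of not knowing $\varepsilon$ is a factor $\tilde\Theta(M^{1/4})$.

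## 1 Introduction

A group of learners has to decide how far to trust one another's observations. Pooling divides the cost of exploration among the agents when their tasks agree, and it can cause linear regret when they do not. Do et al. [2023] formalized this tension as the $\varepsilon$-MALCB problem, in which $M$ agents play linear contextual bandits whose parameters differ by at most $\varepsilon$. Their main result, Theorem 4.2, bounds the expected group regret of the algorithm H-LinUCB by

$$O\Big(\big(d\sqrt{MT}+\min\{\varepsilon dMT,\ dM\sqrt T\}\big)\log^2(MT)\Big).\tag{1}$$

H-LinUCB needs $\varepsilon$ to set its sample weights and the round at which collaboration ends. Doing without this input raises two difficulties.

- **Tolerating small differences.** Collaboration remains useful until $\varepsilon\approx d/\sqrt T$. To exploit this whole range, the learner must pay order $\varepsilon$ per action for heterogeneity, with no factor depending on $d$.
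- **Detecting large differences.** The learner must notice when pooling has become harmful. It can spend only about $d\sqrt{MT}$ regret on finding out, which is far too little to estimate every agent's parameter.

**Motivating application.** A recommendation service that launches in a new market does not know how much its users' tastes vary. Its catalogue may follow a schedule set in advance, or an upstream system may filter the catalogue using each user's past clicks. Our results show that this distinction determines whether the service can adapt to the unknown variation at no cost.

**Contributions.** The rates below omit logarithmic factors and a synchronization term, which is dominated if the agents act in turn or if $T\ge M$.

- For decision sets fixed in advance, we obtain regret $d\sqrt{MT}+\min\{\varepsilon MT,dM\sqrt T\}$ without knowledge of $\varepsilon$ (Theorem 4.2). This removes both the input $\varepsilon$ and a factor $d$ from (1), and it matches the lower bound of Do et al. in every regime. We make no distributional or eigenvalue assumption on the sets.
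- For adaptively chosen sets and any $B\ge d\sqrt{MT}$, we obtain regret $B+\min\{\varepsilon MT,d^2M^2T/B\}$ at all $\varepsilon$ simultaneously (Theorem 4.1).
- We prove that this trade-off is optimal for every $B$ and $\varepsilon$ when $d\ge 3$ (Theorem 4.3). Hence the first result cannot extend to adaptive sets. Against such sets, even (1) is unattainable without information about $\varepsilon$.

These results concern regret. Our algorithms use a net of size exponential in $d$ and communicate more than H-LinUCB does.

## 2 Related work

The closest work is that of Do et al. [2023], which supplies the model, the bound (1), a lower bound, and the question of unknown $\varepsilon$. Wang et al. [2021] study the multi-armed version and handle unknown $\varepsilon$ by corralling, at a loss in the worst-case rate. Sessa et al. [2023] state an adaptive guarantee for multi-task kernel bandits on a fixed domain. In our notation, their dissimilarity terms have order at least $\varepsilon\sqrt d\,M^{3/2}T$. Ghosh et al. [2023] adapt to heterogeneity under stochastic, well-conditioned contexts. Huang et al. [2025] prove matching bounds on the unit ball for parameters drawn from a Gaussian population with known covariance.

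Adapting to $\varepsilon$ is also a model selection problem. Marinov and Zimmert [2021] determine the Pareto frontier for nested finite policy classes, and Zhu and Nowak [2022] study linear bandits of unknown dimension. The product form of our trade-off has a counterpart in Marinov and Zimmert, as do the uninformative safe action and the reactive adversary in our lower bound. Our construction keeps the available directions orthogonal to a posterior mean. This hides the heterogeneity of all $M$ agents exactly.

Foster et al. [2019] and Muthukumar and Krishnamurthy [2022] run a small model until a test rejects it, under i.i.d. contexts. Such tests use the fact that a squared distance is easier to estimate than a parameter [Robins and van der Vaart, 2006, Kong and Valiant, 2018]. We follow this plan, with a statistic that allows arbitrary designs and ignores differences that are harmless in Euclidean norm.

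Our base learner combines Exp4 [Auer et al., 2002], the linear reward estimator of Dani et al. [2007], variance bonuses [Bartlett et al., 2008, Beygelzimer et al., 2011], and the log-determinant barrier of Foster et al. [2020]. We apply the barrier jointly to all experts. Compensating a subordinate learner for its variance is an idea from corralling [Agarwal et al., 2017, Foster et al., 2020].

## 3 Preliminaries

**Multi-agent linear contextual bandits.** Put $N=MT$ and $L=\log(6N)$. The move of agent $m$ in round $t$ is *step* $s=(t-1)M+m$, and we write $m_s=m$. The agent receives a nonempty compact set $\mathcal D_s\subset\mathbb R^d$, chooses $x_s\in\mathcal D_s$, and observes $y_s=\langle x_s,\theta_{m_s}\rangle+\eta_s$.

**Communication.** The steps are divided into consecutive *blocks* of length $k$, the last possibly shorter. The environment fixes the decision sets of a block at its start, and the agents communicate through a server at its end. Thus $k=1$ describes agents that act in turn, and $k=M$ describes agents that act simultaneously. Let $\mathcal F_{s-1}$ contain everything that precedes step $s$, together with the decision sets of the block containing $s$.

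**Regret.** The group regret of the first $n$ steps is

$$\mathcal R_n=\sum_{s\le n}\Big(\max_{x\in\mathcal D_s}\langle x,\theta_{m_s}\rangle-\langle x_s,\theta_{m_s}\rangle\Big),\qquad \mathcal R(M,T)=\mathcal R_N.$$

**Assumption 3.1.** All parameters and actions have Euclidean norm at most $1$. Conditionally on $\mathcal F_{s-1}$ and on the learner's random choices at step $s$, the noise satisfies $\mathbb E e^{u\eta_s}\le e^{u^2/2}$ for all $u\in\mathbb R$.

**Definition 3.1** (Do et al., 2023). An instance is an *$\varepsilon$-MALCB instance* if $\|\theta_m-\theta_{m'}\|\le\varepsilon$ for all $m,m'$. We take $\varepsilon\in[0,2]$.

**Definition 3.2.** An instance is *oblivious* if its decision sets are fixed before play and each $y_s$ is drawn from a fixed kernel $\nu_s(\cdot\mid x_s)$ using fresh randomness. A general instance, whose sets may depend on earlier blocks, is *adaptive*. We write $R_{\mathcal A}(\varepsilon)$ for the supremum of the expected group regret of an algorithm $\mathcal A$ over adaptive $\varepsilon$-MALCB instances.

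Oblivious sets may be infinite and may vary arbitrarily across agents and rounds. Exogenous random sets, including i.i.d. ones, are covered by conditioning.

**Benchmark.** Define

$$R^\star(\varepsilon)=d\sqrt{MT}+\min\{\varepsilon MT,\ dM\sqrt T\}.$$

For $T\ge\max\{d/2,d^2/48\}$, Do et al. [2023, Theorem 4.3] show that every algorithm has regret $\Omega(R^\star(\varepsilon))$ on some $\varepsilon$-MALCB instance, even with $\varepsilon$ known and communication unrestricted. Their instances use the unit ball and Gaussian noise, so they are oblivious.

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $A^+$ for the pseudoinverse. For a distribution $P$ on actions, $\bar x(P)$ is its mean. For a function $b$ on actions, $b(P)$ is its average under $P$. The letter $C$ denotes universal constants. We fix a $1/N$-net $\Theta$ of the unit ball, contained in the ball, with $|\Theta|\le(3N)^d$ (Lemma C.1). Thus $\log(|\Theta|+1)\le dL$.

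## 4 Main Results

Section 4.1 presents a learner for adaptive instances. Section 4.2 adds a stopping test that makes it minimax optimal on oblivious instances, and Section 4.3 gives the lower bound. The proofs are in the appendices.

### 4.1 H-Exp4 Algorithm

Each $\vartheta\in\Theta$ serves as an expert that treats $\vartheta$ as the common parameter. One further expert, $\mathrm{loc}$, follows weights that each agent learns from its own rewards.

The experts choose their recommendations together. Given positive weights $q$ on $\Theta$ that sum to one, and a parameter $\gamma\ge d$, let $(P_{s,\vartheta})_{\vartheta\in\Theta}$ be distributions on $\mathcal D_s$ that maximize

$$\sum_{\vartheta}q(\vartheta)\langle\bar x(P_{s,\vartheta}),\vartheta\rangle+\frac1\gamma\log\det\Sigma_s,\qquad p_s=\sum_\vartheta q(\vartheta)P_{s,\vartheta},\quad \Sigma_s=\mathbb E_{x\sim p_s}[xx^\top].\tag{2}$$

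The determinant is taken on the span of $\mathcal D_s$ and equals $1$ if that span is $\{0\}$. Ties are broken by a fixed measurable rule. Define the bonus $b_s(x)=x^\top\Sigma_s^+x/\gamma$. Let $J$ be the smallest odd integer with $J\ge7L$, so that $J\le 9L$.

---

**Algorithm 1: H-Exp4**

*Input:* $\gamma\ge d$. Set $\kappa_0=1/(12\gamma+60k)$ and $\kappa_1=1/(12\gamma)$. The server's weights $Q$ start uniform on $\Theta\cup\{\mathrm{loc}\}$. Each agent's weights $Q_m$ start uniform on $\Theta$.

At step $s$, agent $m=m_s$ does the following.

1. Solve (2) with $q(\vartheta)=Q(\vartheta)+Q(\mathrm{loc})Q_m(\vartheta)$, and set $P_{s,\mathrm{loc}}=\sum_\vartheta Q_m(\vartheta)P_{s,\vartheta}$.
2. Play $x_s\sim p_s$ and observe $y_s$.
3. Independently draw a label $j_s$, equal to $0$ with probability $1/2$ and to each $j\in[2J]$ with probability $1/(4J)$.
4. Set $z_s=2\cdot\mathbb 1[j_s=0]\,\Sigma_s^+x_sy_s$.

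At the end of each block, apply the following updates, with sums over the steps of that block, and renormalize:

$$Q(\pi)\leftarrow Q(\pi)\exp\Big(\kappa_0\sum_s\big[\langle\bar x(P_{s,\pi}),z_s\rangle+15\,b_s(P_{s,\pi})\big]\Big),$$

$$Q_m(\vartheta)\leftarrow Q_m(\vartheta)\exp\Big(\kappa_1\sum_{s:\,m_s=m}\big[\langle\bar x(P_{s,\vartheta}),z_s\rangle+3\,b_s(P_{s,\vartheta})\big]\Big).$$

---

Rewards with a nonzero label never affect the weights. They are reserved for the test in Section 4.2.

The analysis charges a parameter error $h$ at step $s$ the amount

$$\phi_s(h)=\min\Big\{2,\ \inf_{w+r=h}\Big(2\|w\|+\frac\gamma2\|r\|_{\Sigma_s}^2\Big)\Big\}.$$

An error is therefore cheap if it splits into a short vector and a vector that has little effect on the rewards observed under $p_s$.

**Lemma 4.1** (Stopped regret). *On any adaptive instance, and for any stopping time $\tau\le N$ that takes values at block ends, Algorithm 1 satisfies*

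$$\mathbb E\mathcal R_\tau\le\frac{62dN}{\gamma}+(48\gamma+240k)dL+2\,\mathbb E\min_{\vartheta\in\Theta}\sum_{s\le\tau}\phi_s(\theta_{m_s}-\vartheta).$$

**Theorem 4.1** (Adaptive instances). *Let $k\le M$ and $B\ge d\sqrt{MTL}$, and run Algorithm 1 with $\gamma=\max\{d,dN/B\}$. For every $\varepsilon$ and every adaptive $\varepsilon$-MALCB instance,*

$$\mathbb E\mathcal R(M,T)\le120B+240\,dkL+\min\Big\{4\varepsilon MT,\ \frac{96\,d^2M^2TL}{B}\Big\}.$$

**Remark 4.1.** A learner that knows $\varepsilon$ can take $B=d\sqrt{MTL}$ if $\varepsilon\le d\sqrt{L/T}$, and $B=dM\sqrt{TL}$ otherwise. Its regret is then $O(\sqrt L\,R^\star(\varepsilon)+dkL)$. So $R^\star$ is the right benchmark for adaptive instances as well.

### 4.2 Deciding when to stop collaborating

By Lemma 4.1, pooling is safe as long as the errors $\theta_m-\vartheta$ admit cheap splittings for some $\vartheta$. We test this property directly. Set

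$$H=d\sqrt M,\qquad \varepsilon_0=d\sqrt{L/T},\qquad \lambda=\frac{H}{M\varepsilon_0^2}.$$

At a block end $n$, define for each agent $m$ and label $j\in[2J]$

$$V_{m,j}=\frac IM+\sum_{s\le n:\,m_s=m,\,j_s=j}\Sigma_s,\qquad \hat\theta_{m,j}=V_{m,j}^{-1}\sum_{s\le n:\,m_s=m,\,j_s=j}x_sy_s.$$

For $i\in[J]$, pair label $i$ with label $J+i$, and put

$$W_{m,i}=\big(V_{m,i}^{-1}+V_{m,J+i}^{-1}+\lambda^{-1}I\big)^{-1},\qquad U_i(\vartheta)=\sum_m(\hat\theta_{m,i}-\vartheta)^\top W_{m,i}(\hat\theta_{m,J+i}-\vartheta).$$

---

**Algorithm 2: Audited H-Exp4**

1. Run Algorithm 1 with $\gamma=\max\{d,\sqrt{N/L}\}$.
2. At each block end, raise an alarm if the median over $i\in[J]$ of $\min_{\vartheta\in\Theta}U_i(\vartheta)$ exceeds $160H$.
3. After the first alarm, communication stops. An agent with $T'\ge1$ rounds left runs a fresh single-agent copy of Algorithm 1, tuned as in Theorem 4.1 with $M=k=1$ and $B=d\sqrt{T'\log(6T')}$.

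---

The statistic $U_i(\vartheta)$ estimates

$$S_i(\vartheta)=\sum_m\|\theta_m-\vartheta\|_{W_{m,i}}^2.$$

Squaring a single estimate would introduce an error of order $Md$. The cross product of two independent estimates has an error of order only $d+\sqrt{Md}$.

**Lemma 4.2** (Accuracy of the test). *Run Algorithm 1 for all $N$ steps on an oblivious instance. With probability at least $1-1/N$, at every block end more than half of the indices $i\in[J]$ satisfy*

$$|U_i(\vartheta)-S_i(\vartheta)|\le\tfrac12S_i(\vartheta)+150H\qquad\text{for all }\vartheta\in\mathbb R^d.\tag{3}$$

Since $W_{m,i}\preceq\lambda I$, the test stays silent with high probability when $\varepsilon\le\varepsilon_0$. While it is silent, the heterogeneity it has missed costs about $\varepsilon_0N+\gamma H=\tilde O(dM\sqrt T)$, which is the regret of independent learning. This leads to our main theorem.

**Theorem 4.2** (Oblivious instances). *Algorithm 2 does not use $\varepsilon$. For every block length $k$, every $\varepsilon$, and every oblivious $\varepsilon$-MALCB instance, it satisfies*

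$$\mathbb E\mathcal R(M,T)\le C\Big(d\sqrt{MTL}+dkL+\min\big\{\varepsilon MT,\ dM\sqrt{TL}+dML^2\big\}\Big).$$

If $k\le\sqrt{MT}$, which covers both $k=1$ and $k=M\le T$, this bound is $\tilde O(R^\star(\varepsilon))$. It is then never larger than a constant times (1). For $1/\sqrt T\ge\varepsilon\ge d/\sqrt{MT}$, it is smaller than (1) by a factor of order at least $d$.

**Remark 4.2.** Some dependence on $k$ is necessary. If every decision set is $\{\pm e_1\}$ and the common parameter is a random sign times $e_1$, a first block of length $k\le M$ costs $k$ in expectation. We do not claim that the term $dkL$ is optimal.

### 4.3 Lower bound

On adaptive instances, no test can play the role of Lemma 4.2.

**Theorem 4.3.** *Let $d\ge3$, $k\le M$ and $B>0$. Every algorithm with $R_{\mathcal A}(0)\le B$ satisfies, for all $\varepsilon\in[0,2]$,*

$$R_{\mathcal A}(\varepsilon)\ge\min\Big\{\frac{\varepsilon MT}{64},\ \frac{d^2M^2T}{5632\,B}\Big\}.$$

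*The instances have rewards in $\{-1,1\}$, and each agent's decision sets depend only on its own past actions and rewards.*

In the proof, the environment offers each agent only those directions in which the posterior mean of its deviation vanishes. The transcript then has the same law under a random heterogeneous instance as under a fixed homogeneous one. A learner that explores little on the latter must therefore explore little on the former.

**Corollary 4.1.** *Let $d\ge3$ and $T\ge d^2$, and suppose that $k=1$ or $k=M\le T/L$.*

*(a) For every algorithm $\mathcal A$ there is a single $B$ for which H-Exp4 satisfies $R_{\text{H-Exp4}}(\varepsilon)\le C\sqrt L\,R_{\mathcal A}(\varepsilon)$ at all $\varepsilon\in[0,2]$.*

*(b) If also $T\ge d^2\sqrt M$, then*

$$C^{-1}M^{1/4}\le\inf_{\mathcal A}\ \sup_{\varepsilon\in[0,2]}\frac{R_{\mathcal A}(\varepsilon)}{R^\star(\varepsilon)}\le CM^{1/4}\sqrt L.$$

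Part (a) says that Theorem 4.1 describes the whole Pareto frontier. The lower bound in (b) uses only $\varepsilon=0$ and $\varepsilon=2$, where (1) and $R^\star$ agree up to logarithms. The dependence of H-LinUCB on $\varepsilon$ is thus necessary against adaptive decision sets.

## 5 Conclusions

We determined the cost of an unknown dissimilarity level in the $\varepsilon$-MALCB problem, up to logarithmic factors and a synchronization term. With oblivious decision sets, one algorithm attains the minimax rate at every level. With adaptive sets, a guarantee $B$ on identical tasks forces regret of order $\min\{\varepsilon MT,d^2M^2T/B\}$ on dissimilar ones, and this trade-off is attainable. It remains open whether the same guarantees can be obtained in polynomial time, or with communication polylogarithmic in $T$.

## A Proof of Upper Bounds

For a distribution $P$ on $\mathcal D_s$, write

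$$\ell_s(P)=\max_{x\in\mathcal D_s}\langle x,\theta_{m_s}\rangle-\langle\bar x(P),\theta_{m_s}\rangle\in[0,2],\qquad Z_s(P)=\langle\bar x(P),z_s-\theta_{m_s}\rangle.$$

### A.1 Proof of Lemma 4.1

We first establish the properties of the design, the estimator, and the weights.

**Proposition A.1.** *Problem (2) has a maximizer, and the range of $\Sigma_s$ is the span of $\mathcal D_s$. Moreover:*

*(i) $b_s(p_s)\le d/\gamma$, and $b_s(x)\le3$ for all $x\in\mathcal D_s$;*

*(ii) $\ell_s(P_{s,\vartheta})-2b_s(P_{s,\vartheta})\le\phi_s(\theta_{m_s}-\vartheta)$ for all $\vartheta\in\Theta$.*

*Proof.* The objective is upper semicontinuous on a weakly compact set and is finite at some point. Hence a maximizer exists, and its determinant is positive.

Move $P_{s,\vartheta}$ toward the point mass at $x\in\mathcal D_s$. The directional derivative is nonpositive, and dividing it by $q(\vartheta)>0$ gives

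$$\langle x,\vartheta\rangle+b_s(x)\le\langle\bar x(P_{s,\vartheta}),\vartheta\rangle+b_s(P_{s,\vartheta}).\tag{4}$$

We have $b_s(p_s)=\operatorname{rank}(\Sigma_s)/\gamma\le d/\gamma\le1$. By (4), $b_s(x)\le2+b_s(P_{s,\vartheta})$, and averaging over $q$ proves (i).

For (ii), let $\theta_{m_s}-\vartheta=w+r$ and $a=\|w\|+\frac\gamma4\|r\|^2_{\Sigma_s}$. Every $x\in\mathcal D_s$ lies in the range of $\Sigma_s$, so

$$|\langle x,\theta_{m_s}-\vartheta\rangle|\le\|w\|+\|x\|_{\Sigma_s^+}\|r\|_{\Sigma_s}\le b_s(x)+a.$$

Apply this inequality, then (4), then this inequality averaged over $P_{s,\vartheta}$:

$$\langle x,\theta_{m_s}\rangle\le\langle\bar x(P_{s,\vartheta}),\vartheta\rangle+b_s(P_{s,\vartheta})+a\le\langle\bar x(P_{s,\vartheta}),\theta_{m_s}\rangle+2b_s(P_{s,\vartheta})+2a.$$

Maximize over $x$, take the infimum over splittings, and recall that $\ell_s\le2$. ∎

**Proposition A.2.** *If $P$ is $\mathcal F_{s-1}$-measurable and $|\kappa|\le1/(12\gamma)$, then*

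$$\mathbb E\big[e^{\kappa Z_s(P)}\mid\mathcal F_{s-1}\big]\le e^{|\kappa|b_s(P)/2}.$$

*Proof.* Condition on $\mathcal F_{s-1}$. Let $u=2\cdot\mathbb 1[j_s=0]\,\bar x(P)^\top\Sigma_s^+x_s$ and $\mu=\langle x_s,\theta_{m_s}\rangle$, so that $\langle\bar x(P),z_s\rangle=uy_s$. Proposition A.1, Cauchy–Schwarz and Jensen's inequality give

$$|u|\le6\gamma,\qquad\mathbb E[u\mu]=\langle\bar x(P),\theta_{m_s}\rangle,\qquad\mathbb Eu^2=2\|\bar x(P)\|^2_{\Sigma_s^+}\le2\gamma b_s(P).$$

Assumption 3.1 yields $\mathbb E[e^{\kappa uy_s}\mid x_s,j_s]\le e^a$, where $a=\kappa u\mu+\kappa^2u^2/2$. Since $|\kappa u|\le1/2$, we have $|a|\le\frac54|\kappa u|\le1$. Thus $e^a\le1+a+a^2\le1+\kappa u\mu+3\kappa^2u^2$. Taking expectations,

$$\mathbb Ee^{\kappa uy_s}\le\exp\big(\kappa\langle\bar x(P),\theta_{m_s}\rangle+6\kappa^2\gamma b_s(P)\big).$$

The claim follows from $6\kappa^2\gamma\le|\kappa|/2$. ∎

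The next statement covers the weights of both the server and the agents.

**Proposition A.3.** *Let $\mathcal S$ be a fixed set of steps with at most $k'$ steps in each block. Suppose each expert $\pi$ in a finite set $\Pi$ recommends distributions $P_{s,\pi}$ that are determined at the start of the block containing $s$. Let $\bar P_s$ be their mixture under weights proportional to*

$$\exp\Big(\kappa\sum_{s'}\big[\langle\bar x(P_{s',\pi}),z_{s'}\rangle+c\,b_{s'}(P_{s',\pi})\big]\Big),$$

*where $s'$ ranges over the steps of $\mathcal S$ in earlier blocks. Assume $c\ge2$, $0<\kappa\le1/(12\gamma)$ and $4c\kappa k'\le1$. Then, for any stopping time $\tau\le N$ at block ends, with sums over $s\in\mathcal S$, $s\le\tau$,*

$$\mathbb E\sum_s\big[\ell_s(\bar P_s)-(4c+2)b_s(\bar P_s)\big]\le\frac{4\log|\Pi|}{\kappa}+2\,\mathbb E\min_\pi\sum_s\big[\ell_s(P_{s,\pi})-(c-1)b_s(P_{s,\pi})\big].$$

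*Proof.* For a block end $n$, with sums over $s\in\mathcal S$, $s\le n$, define

$$A_n=\sum_s\big[\ell_s(\bar P_s)-(4c+2)b_s(\bar P_s)\big],$$

$$\Psi_n=\frac1{|\Pi|}\sum_\pi e^{\kappa\sum_s(-\ell_s+Z_s+cb_s)(P_{s,\pi})},\qquad\Xi_n=\frac1{|\Pi|}\sum_\pi e^{-\kappa\sum_s(Z_s+b_s)(P_{s,\pi})}.$$

By Proposition A.2, $\Xi_n$ is a supermartingale with $\Xi_0=1$.

The summands of $\Psi_n$ are proportional to the weights $\omega(\pi)$ used in the next block, because the optimal reward at a step does not depend on $\pi$. Let that block end at $n'$. With sums over its steps in $\mathcal S$, put

$$X_\pi=\kappa\sum_s\ell_s(P_{s,\pi}),\qquad Y_\pi=(c+\tfrac12)\kappa\sum_sb_s(P_{s,\pi}).$$

Both are $\mathcal F_n$-measurable. Both lie in $[0,1]$, since $\ell_s\le2$, $b_s\le3$ and $4c\kappa k'\le1$. Applying Proposition A.2 successively to the steps of the block gives

$$\mathbb E\Big[\frac{\Psi_{n'}}{\Psi_n}\Bigm|\mathcal F_n\Big]\le\sum_\pi\omega(\pi)e^{Y_\pi-X_\pi}\le\sum_\pi\omega(\pi)\Big(1-\frac{X_\pi}2+2Y_\pi\Big)\le e^{-\kappa(A_{n'}-A_n)/2}.$$

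The increment $A_{n'}-A_n$ is $\mathcal F_n$-measurable, so $\Psi_ne^{\kappa A_n/2}$ is also a supermartingale starting at $1$. Optional stopping and Jensen's inequality give

$$\mathbb E\log\Psi_\tau+\mathbb E\log\Xi_\tau\le-\frac\kappa2\,\mathbb EA_\tau.$$

On the other hand, keeping the term of the same expert in both sums cancels the $Z_s$. On every sample path, therefore,

$$\log\Psi_\tau+\log\Xi_\tau\ge-2\log|\Pi|-\kappa\min_\pi\sum_s\big[\ell_s(P_{s,\pi})-(c-1)b_s(P_{s,\pi})\big].$$

Combining the last two displays proves the claim. ∎

*Proof of Lemma 4.1.* Apply Proposition A.3 to the server, with $\mathcal S=[N]$, $k'=k$, $c=15$ and $\kappa=\kappa_0$. By the definition of $q$, the mixture $\bar P_s$ equals $p_s$. Since $\{s\le\tau\}\in\mathcal F_{s-1}$, we have $\mathbb E\mathcal R_\tau=\mathbb E\sum_{s\le\tau}\ell_s(p_s)$. Using $b_s(p_s)\le d/\gamma$, we obtain

$$\mathbb E\mathcal R_\tau\le\frac{62dN}\gamma+(48\gamma+240k)dL+2\,\mathbb E\min_{\pi\in\Theta\cup\{\mathrm{loc}\}}\sum_{s\le\tau}\big[\ell_s(P_{s,\pi})-14b_s(P_{s,\pi})\big].\tag{5}$$

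Restrict the minimum to $\Theta$ and apply Proposition A.1(ii). ∎

### A.2 Proof of Theorem 4.1

*Proof.* Regret never exceeds $2N$, so we may assume $B<N$. Then $\gamma=dN/B$ and $\gamma dL\le B$. The first two terms of (5) total at most $110B+240dkL$. Take $\tau=N$.

Let $\vartheta_1\in\Theta$ be nearest to $\theta_1$. Choosing $r=0$ in the definition of $\phi_s$ gives

$$\phi_s(\theta_{m_s}-\vartheta_1)\le2(\varepsilon+1/N).\tag{6}$$

Hence the last term of (5) is at most $4\varepsilon N+4$.

Next we compare with $\mathrm{loc}$. Since $k\le M$, each agent has at most one step per block. Apply Proposition A.3 to the steps of agent $m$, with $\Pi=\Theta$, $k'=1$, $c=3$ and $\kappa=\kappa_1$. The mixture is $P_{s,\mathrm{loc}}$. Proposition A.1(ii), applied to the net point nearest to $\theta_m$, gives

$$\mathbb E\sum_{s:\,m_s=m}\big[\ell_s(P_{s,\mathrm{loc}})-14b_s(P_{s,\mathrm{loc}})\big]\le48\gamma dL+\frac{4T}N.$$

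Summing over $m$, the last term of (5) is also at most $96\gamma dML+8=96d^2M^2TL/B+8$. Take the smaller of the two bounds and use $B\ge1$. ∎

### A.3 Proof of Lemma 4.2

*Proof.* Let $\mathcal G$ be generated by all the labels and by the pairs $(x_s,y_s)$ with $j_s=0$. The decision sets are fixed and the weights use no other observations, so every $p_s$ and $\Sigma_s$ is $\mathcal G$-measurable.

We may generate each pair $(x_s,y_s)$ from $p_s$ and $\nu_s$ using its own independent random seed. Given the labels, $\mathcal G$ depends only on the seeds of steps labelled $0$. Conditionally on $\mathcal G$, the pairs with nonzero labels are therefore independent, and

$$\mathbb E[x_sy_s]=\Sigma_s\theta_{m_s},\qquad\operatorname{Cov}(x_sy_s)\preceq\mathbb E[y_s^2x_sx_s^\top]\preceq2\Sigma_s.$$

The last inequality holds because $\mathbb E[y_s^2\mid x_s]\le2$. We condition on $\mathcal G$ for the rest of the proof.

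Fix a block end and an index $i$. Equip $(\mathbb R^d)^M$ with the inner product $\langle a,a'\rangle_W=\sum_ma_m^\top W_{m,i}a'_m$. Let

$$\xi=(\hat\theta_{m,i}-\theta_m)_m,\qquad\xi'=(\hat\theta_{m,J+i}-\theta_m)_m.$$

The $2M$ vectors $\xi_m,\xi_m'$ are independent. We have $\mathbb E\xi_m=-V_{m,i}^{-1}\theta_m/M$. Since $W_{m,i}\preceq V_{m,i}$ and $V_{m,i}\succeq I/M$,

$$\|\mathbb E\xi\|_W^2\le\sum_m\frac{\theta_m^\top V_{m,i}^{-1}\theta_m}{M^2}\le1,\qquad\operatorname{Cov}(\xi_m)\preceq2V_{m,i}^{-1}\preceq2W_{m,i}^{-1}.$$

It follows that, for every fixed $a$,

$$\mathbb E\langle a,\xi\rangle_W^2\le3\|a\|_W^2.\tag{7}$$

The same holds for $\xi'$. Summing over an orthonormal basis gives $\mathbb E\|\xi'\|_W^2\le3Md$. By independence and (7), $\mathbb E\langle\xi,\xi'\rangle_W^2\le9Md$.

As $\vartheta$ varies, the vectors $h(\vartheta)=(\theta_m-\vartheta)_m$ stay in a fixed subspace of dimension at most $d+1$. Let $\mathsf P$ be the $W$-orthogonal projection onto it. By (7), $\mathbb E\|\mathsf P\xi\|_W^2\le3(d+1)$, and likewise for $\xi'$. Now $S_i(\vartheta)=\|h(\vartheta)\|_W^2$ and

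$$U_i(\vartheta)-S_i(\vartheta)=\langle h(\vartheta),\mathsf P(\xi+\xi')\rangle_W+\langle\xi,\xi'\rangle_W.$$

Consequently, for all $\vartheta$ at once,

$$|U_i(\vartheta)-S_i(\vartheta)|\le\tfrac12S_i(\vartheta)+E_i,\qquad E_i=\|\mathsf P\xi\|_W^2+\|\mathsf P\xi'\|_W^2+|\langle\xi,\xi'\rangle_W|.$$

We have $\mathbb EE_i\le6(d+1)+3\sqrt{Md}\le15H$, so $\mathbb P(E_i>150H)\le1/10$.

The variables $E_1,\dots,E_J$ use disjoint labels and are conditionally independent. By Lemma C.3, at least half of them exceed $150H$ with probability at most $e^{-0.32J}\le N^{-2}$. A union bound over at most $N$ block ends completes the proof. ∎

### A.4 Proof of Theorem 4.2

If $d>\sqrt{N/L}$, then $d\sqrt{NL}>N$ and the theorem is trivial. We therefore assume $d\le\gamma=\sqrt{N/L}\le\sqrt N$.

Each label marks only a random subset of the steps. The next proposition transfers a bound from that subset to all steps. Put $f_s(r)=\min\{1,\gamma\|r\|_{\Sigma_s}^2\}$.

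**Proposition A.4.** *Run Algorithm 1 for all $N$ steps. With probability at least $1-1/N$, for every block end $n$, agent $m$, label $j\in[2J]$, and vector $r$ with $\|r\|\le25N$,*

$$\sum_{s\le n:\,m_s=m}f_s(r)\le32J\big(\gamma\|r\|_{V_{m,j}}^2+4dL\big).$$

*Proof.* Take a $1/N$-net of the ball of radius $25N$, of size at most $(51N^2)^d\le e^{3dL}$. Fix a net point $\tilde r$, an agent $m$, and a label $j$. All sums below run over the steps of agent $m$.

The number $f=f_s(\tilde r)\in[0,1]$ is $\mathcal F_{s-1}$-measurable, so

$$\mathbb E\big[e^{-\mathbb 1[j_s=j]f}\mid\mathcal F_{s-1}\big]=1-\frac{1-e^{-f}}{4J}\le e^{-f/(8J)}.$$

By Lemma C.2, except with probability $e^{-6dL}$, we have for all $n$

$$\sum_{s\le n}f_s(\tilde r)\le8J\Big(\sum_{s\le n}\mathbb 1[j_s=j]f_s(\tilde r)+6dL\Big).\tag{8}$$

Since $J\le9L\le18N$, we have $2JMN\le e^{3L}$. A union bound over $(\tilde r,m,j)$ therefore has total failure probability at most $1/N$.

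For a general $r$, take the nearest net point $\tilde r$. The function $\sqrt{f_s}$ is $\sqrt\gamma$-Lipschitz, because $\Sigma_s\preceq I$. Hence $f_s(r)\le2f_s(\tilde r)+2/N$, and the same holds with $r$ and $\tilde r$ exchanged. Substituting both inequalities into (8) gives

$$\sum_{s\le n}f_s(r)\le16J\big(2\gamma\|r\|_{V_{m,j}}^2+2+6dL\big)+2.$$

This implies the claim, as $L\ge\log6$. ∎

*Proof of Theorem 4.2.* Couple Algorithm 2 with a run of Algorithm 1 that is never stopped. Let $\tau$ be the time of the first alarm, or $N$ if there is none. The two runs agree through step $\tau$. Let $\mathcal E$ be the event on which the conclusions of Lemma 4.2 and Proposition A.4 both hold, so that $\mathbb P(\mathcal E^c)\le2/N$.

**Regret before the alarm.** Put $\Phi=\min_{\vartheta\in\Theta}\sum_{s\le\tau}\phi_s(\theta_{m_s}-\vartheta)$. Lemma 4.1 gives

$$\mathbb E\mathcal R_\tau\le110\,d\sqrt{NL}+240\,dkL+2\,\mathbb E\Phi.\tag{9}$$

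By (6), $\Phi\le2\varepsilon N+2$ always. We now prove a second bound on $\mathcal E$.

If $\tau$ is the first block end, then $\Phi\le2k$. Otherwise let $n\ge\tau-k$ be the block end preceding $\tau$, and evaluate all statistics at $n$. No alarm was raised there, so more than half of the indices $i$ have $\min_\vartheta U_i(\vartheta)\le160H$. At least one of these also satisfies (3). For that $i$ and some $\vartheta\in\Theta$, we get $S_i(\vartheta)\le620H$.

Write $h_m=\theta_m-\vartheta$ and define

$$r_m=V_{m,i}^{-1}W_{m,i}h_m,\qquad r'_m=V_{m,J+i}^{-1}W_{m,i}h_m,\qquad w_m=\lambda^{-1}W_{m,i}h_m.$$

By the definition of $W_{m,i}$, we have $h_m=r_m+r_m'+w_m$ and

$$\sum_m\Big(\|r_m\|_{V_{m,i}}^2+\|r'_m\|_{V_{m,J+i}}^2+\lambda\|w_m\|^2\Big)=S_i(\vartheta)\le620H.\tag{10}$$

Cauchy–Schwarz gives

$$\sum_m\|w_m\|\le\sqrt{620MH/\lambda}\le25M\varepsilon_0.$$

Also $\|r_m\|^2\le620MH\le620N^2$, and the same holds for $r'_m$. Proposition A.4 therefore applies to both vectors. Since

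$$\phi_s(h_m)\le2\|w_m\|+2f_s(r_m)+2f_s(r'_m),$$

that proposition and (10) yield

$$\sum_{s\le n}\phi_s(h_{m_s})\le50MT\varepsilon_0+64J\big(620\gamma H+8dML\big)\le C\big(dM\sqrt{TL}+dML^2\big).$$

Here we used $MT\varepsilon_0=dM\sqrt{TL}$ and $J\gamma H\le9dM\sqrt{TL}$.

The steps from $n+1$ to $\tau$ add at most $2k$. On $\mathcal E^c$ we have $\Phi\le2N$, which adds at most $4$ in expectation. Combining the two bounds on $\Phi$,

$$\mathbb E\Phi\le C\Big(k+\min\big\{\varepsilon N,\ dM\sqrt{TL}+dML^2\big\}\Big).\tag{11}$$

**Regret after the alarm.** We distinguish two cases.

*Case 1: $\varepsilon\le\varepsilon_0$.* The net point $\vartheta_1$ is within $\varepsilon_0+1/N\le2\varepsilon_0$ of every $\theta_m$. Since $W_{m,i}\preceq\lambda I$, we always have $S_i(\vartheta_1)\le4\lambda M\varepsilon_0^2=4H$. Every index that satisfies (3) then has $U_i(\vartheta_1)\le156H$, so no alarm occurs on $\mathcal E$. The expected regret after $\tau$ is at most $2N\,\mathbb P(\mathcal E^c)\le4$.

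*Case 2: $\varepsilon>\varepsilon_0$.* Condition on $\mathcal F_\tau$ and apply Theorem 4.1 to each single-agent run, with dissimilarity zero. Since $\log(6T')\le2T'$, each run has expected regret at most $Cd\sqrt{TL}$. The total is at most $CdM\sqrt{TL}$, which equals $C\min\{\varepsilon N,dM\sqrt{TL}\}$ in this case.

Adding either bound to (9) and using (11) proves the theorem. ∎

## B Proof of Lower Bound

### B.1 Proof of Theorem 4.3

We may assume $\varepsilon>0$. We let the learner see all earlier steps, which can only help it. We also include its random seed in the transcript, so that each action is a function of the preceding transcript.

**The instances.** Let $n=\lfloor(d-1)/2\rfloor\ge d/4$, and work in $\mathbb R\times(\mathbb R^2)^n\subseteq\mathbb R^d$. A superscript $(j)$ denotes the component in the $j$-th plane. Set

$$\rho=\min\Big\{\frac\varepsilon4,\frac{Mn^2}{22B}\Big\}\le\frac12,\qquad\delta=\frac\rho{\sqrt n},\qquad\mathcal V=\{\pm\delta e_1,\pm\delta e_2\}^n,\qquad\theta(v)=(-\rho/8,\ v).$$

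Rewards take values in $\{-1,1\}$, with mean $\langle x,\theta_m\rangle$. In the *null instance*, every agent has parameter $\theta(0)$. In the instance $\mathbf v=(v_1,\dots,v_M)\in\mathcal V^M$, agent $m$ has parameter $\theta(v_m)$.

All instances use the same rule for the decision sets. Indexing steps by agent and round, let $\mu_{m,t}$ be the mean of the distribution on $\mathcal V$ with mass proportional to

$$\prod_{t'<t}\big(1+y_{m,t'}\langle x_{m,t'},\theta(v)\rangle\big).\tag{12}$$

In round $t$, agent $m$ receives

$$\mathcal D_{m,t}=\{0\}\cup\big\{\tfrac12(1,u):\ \|u\|\le1,\ \langle u,\mu_{m,t}\rangle=0\big\}.$$

Because $k\le M$, this set is determined by earlier blocks. Parameters and actions have norm at most $1$, and all mean rewards lie in $[-1/2,1/2]$. The noise is $1$-sub-Gaussian by Lemma C.3. The null instance has dissimilarity $0$, and every other instance has dissimilarity at most $2\rho\le\varepsilon$.

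Write $\mathbb P_0$ and $\mathbb P_{\mathbf v}$ for the laws of the transcript. Write $\bar{\mathbb P}$ for the joint law of a uniformly random $\mathbf v$ and the transcript. Let $K$ be the total number of nonzero actions.

**Lemma B.1.** *The transcript has the same law under $\bar{\mathbb P}$ as under $\mathbb P_0$. Consequently $\bar{\mathbb E}K\le16B/\rho$, and the learner's expected total reward under $\bar{\mathbb P}$ is at most $0$.*

*Proof.* Decision sets and actions are functions of the preceding transcript, so the likelihood of $\mathbf v$ factors over agents. Under $\bar{\mathbb P}$, the posterior of $v_m$ before agent $m$'s reward in round $t$ is therefore given by (12).

The conditional mean reward of an available action $\frac12(1,u)$ is then

$$\tfrac12\big(-\rho/8+\langle u,\mu_{m,t}\rangle\big)=-\rho/16,$$

and that of the action $0$ is $0$. These are the means in the null instance. A law on $\{-1,1\}$ is determined by its mean, so the two laws of the transcript agree by induction on the steps.

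The expected regret in the null instance is $(\rho/16)\,\mathbb E_0K$, and it is at most $B$. The expected total reward there is nonpositive. Both conclusions follow. ∎

**Lemma B.2.** *We have*

$$\bar{\mathbb E}\sum_{m,t}\operatorname{dist}(v_m,\mathbb R\mu_{m,t})\ge\frac{MT\rho}4.$$

*Proof.* We use Assouad's method with rotations in place of sign changes. Let $\sigma_{m,j}$ rotate $v_m^{(j)}$ by a right angle and leave the rest of $\mathbf v$ unchanged. This is a bijection of $\mathcal V^M$.

The rotation affects only agent $m$. It changes the mean reward of $\frac12(1,u)$ by at most $\delta\|u^{(j)}\|/\sqrt2$. By Lemma C.4, such an action contributes at most $\frac23\delta^2\|u^{(j)}\|^2$ to the relative entropy. The chain rule and $\sum_j\|u^{(j)}\|^2\le1$ give

$$\sum_{m,j}\mathrm{KL}(\mathbb P_{\mathbf v}\,\|\,\mathbb P_{\sigma_{m,j}\mathbf v})\le\tfrac23\delta^2\,\mathbb E_{\mathbf v}K.$$

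By Lemma B.1, the average of these divergences over $(\mathbf v,m,j)$ is at most

$$\frac{2\delta^2}{3Mn}\cdot\frac{16B}\rho=\frac{32\rho B}{3Mn^2}\le\frac12.$$

By Pinsker's and Jensen's inequalities, the corresponding average total variation distance is at most $1/2$.

For a given transcript, define

$$F_{m,j}(\mathbf v)=\sum_t\operatorname{dist}^2\big(v_m^{(j)},\mathbb R\mu_{m,t}^{(j)}\big).$$

Take two orthogonal vectors of length $\delta$ in a plane. Their squared distances to any subspace of dimension at most one sum to at least $\delta^2$. Hence $F_{m,j}(\mathbf v)+F_{m,j}(\sigma_{m,j}\mathbf v)\ge T\delta^2$ on every transcript. Integrating against the common part of the two laws gives

$$\mathbb E_{\mathbf v}F_{m,j}(\mathbf v)+\mathbb E_{\sigma_{m,j}\mathbf v}F_{m,j}(\sigma_{m,j}\mathbf v)\ge T\delta^2\big(1-\mathrm{TV}(\mathbb P_{\mathbf v},\mathbb P_{\sigma_{m,j}\mathbf v})\big).$$

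Averaging over $\mathbf v$ and summing over $(m,j)$, we find

$$\bar{\mathbb E}\sum_{m,j}F_{m,j}(\mathbf v)\ge\frac{MnT\delta^2}4=\frac{MT\rho^2}4.$$

Finally, since $\|v_m\|=\rho$,

$$\rho\operatorname{dist}(v_m,\mathbb R\mu_{m,t})\ge\operatorname{dist}^2(v_m,\mathbb R\mu_{m,t})\ge\sum_j\operatorname{dist}^2\big(v_m^{(j)},\mathbb R\mu^{(j)}_{m,t}\big).$$

Summing over $m$ and $t$ proves the lemma. ∎

*Proof of Theorem 4.3.* In instance $\mathbf v$, the best nonzero action in $\mathcal D_{m,t}$ has mean reward $\frac12\operatorname{dist}(v_m,\mathbb R\mu_{m,t})-\rho/16$. By Lemma B.2, the optimal rewards sum to at least $MT\rho/8-MT\rho/16=MT\rho/16$ in $\bar{\mathbb P}$-expectation. By Lemma B.1, the learner earns at most $0$ in expectation. Some instance $\mathbf v$ therefore has expected regret at least $MT\rho/16$. Substituting the value of $\rho$ and using $n\ge d/4$ completes the proof. ∎

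### B.2 Proof of Corollary 4.1

*Proof.* Under either condition on $k$, we have $dkL\le d\sqrt{2NL}$. This term is thus absorbed by $B$ in Theorem 4.1.

(a) Let $B_0=R_{\mathcal A}(0)$. The lower bound of Do et al. quoted in Section 3 gives $B_0\ge d\sqrt N/C$. Since $R_{\mathcal A}$ is nondecreasing, Theorem 4.3 implies

$$R_{\mathcal A}(\varepsilon)\ge C^{-1}\big(B_0+\min\{\varepsilon MT,\ d^2M^2T/B_0\}\big).$$

Theorem 4.1 with $B=\sqrt L\max\{B_0,d\sqrt N\}$ matches this within a factor $C\sqrt L$.

(b) For the upper bound, use Theorem 4.1 with $B=dM^{3/4}\sqrt{TL}$.

For the lower bound, suppose $R_{\mathcal A}(\varepsilon)\le\Lambda R^\star(\varepsilon)$ for all $\varepsilon$. Then $R_{\mathcal A}(0)\le\Lambda d\sqrt{MT}$ and $R_{\mathcal A}(2)\le2\Lambda dM\sqrt T$. Theorem 4.3 gives

$$2\Lambda dM\sqrt T\ge C^{-1}\min\big\{MT,\ dM^{3/2}\sqrt T/\Lambda\big\}.$$

If the first term is the minimum, then $\Lambda\ge\sqrt T/(2Cd)\ge M^{1/4}/(2C)$. Otherwise $\Lambda^2\ge\sqrt M/(2C)$. ∎

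## C Supporting Lemmas

The following facts are standard; see, for example, Lattimore and Szepesvári [2020].

**Lemma C.1** (Covering). *A Euclidean ball of radius $a$ in $\mathbb R^d$ contains a $\delta$-net of size at most $(1+2a/\delta)^d$.*

**Lemma C.2** (Ville). *If $(X_n)$ is a nonnegative supermartingale with $X_0=1$, then $\mathbb P(\sup_nX_n\ge e^a)\le e^{-a}$.*

**Lemma C.3** (Hoeffding). *If $X$ takes values in $[-1,1]$, then $X-\mathbb EX$ is $1$-sub-Gaussian. The average of $J$ independent variables in $[0,1]$ exceeds its mean by at least $a\ge0$ with probability at most $e^{-2Ja^2}$.*

**Lemma C.4** (Divergences). *For probability measures $P$ and $P'$,*

$$2\,\mathrm{TV}(P,P')^2\le\mathrm{KL}(P\|P')\le\chi^2(P\|P').$$

*For laws on $\{-1,1\}$ with means $a$ and $a'$, the right-hand side equals $(a-a')^2/(1-a'^2)$. It is at most $\frac43(a-a')^2$ when $|a'|\le1/2$.*
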